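# Multiple Change Plane Identification under Bandit Feedback: The Dimension Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function on $\mathbb R^d$ jumps by a constant amount across each of $m$ unknown hyperplanes. A learner observes noisy values at points of its choice and must locate every hyperplane to precision $\eta$ with confidence $1-\delta$. We determine the minimax sample complexity up to polylogarithmic factors and attain it in polynomial time. There are $md$ unknown parameters, yet the cost is only that of $m$ change points on a line plus that of one hyperplane. For jumps of size $\Delta$ and spacing $s$, it is
$$\Delta^{-2}\big(s^{-1}+(m+d)\log(1/\eta)+m\log(1/\delta)\big).$$
The algorithm samples where many planes meet, so that each observation advances many binary searches. It needs no general position assumption. An algorithm that stays away from the intersections needs order $md\,\Delta^{-2}\log(1/\eta)$ samples.

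## 1 Introduction

The abrupt transitions of a material or a queuing system usually depend on several controls. The object to be found is then a boundary rather than a point. The simplest boundary is a hyperplane, known in statistics as a change plane (Fan et al., 2017). When experiments are expensive, one wants to know how many adaptively chosen experiments are needed to find all such planes.

We consider noisy queries to a bounded function
$$f(x)=\mu+\sum_{i=1}^m\Delta_i\,\mathbf 1\{\langle a_i,x\rangle\ge b_i\},\qquad x\in\mathbb R^d. \tag{1}$$
For $d=1$, this is the piecewise-constant bandit studied by Lazzaro and Pike-Burke (2025) and Graf and Thuot (2026). For general $d$, it also describes threshold networks with one hidden layer and mixtures of linear classifiers.

Let $s_i$ be the distance from the $i$-th change to the nearest other one, and set
$$H_{\rm detect}=\max_i\frac1{s_i\Delta_i^2},\qquad H_{\rm localize}=\sum_{i=1}^m\frac1{\Delta_i^2},\qquad \Delta_{\min}=\min_i|\Delta_i|.$$
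For $d=1$, Graf and Thuot show that finding all changes costs $H_{\rm detect}+H_{\rm localize}\log(1/(\delta\eta))$ samples, up to logarithmic factors. They leave multi-dimensional inputs open.

Both terms seem bound to grow when $d>1$. On a random line, the $m$ crossings can be $m$ times closer together than the planes are, which suggests a detection cost of $mH_{\rm detect}$. Each plane has $d$ parameters, which suggests a localization cost of $dH_{\rm localize}\log(1/\eta)$.

**Open questions.** (i) Does the energy $s_i\Delta_i^2$ still govern detection in high dimension? (ii) Must each plane pay for its own $d$ parameters? (iii) Can the optimal rate be attained in polynomial time?

**Contributions.** The answers are yes, no and yes.

1. We give a polynomial-time algorithm whose expected budget is at most
$$H_{\rm detect}+\Big(H_{\rm localize}+\frac d{\Delta_{\min}^2}\Big)\log\frac1\eta+H_{\rm localize}\log\frac1\delta, \tag{2}$$
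up to polylogarithmic factors (Theorem 1). The bound holds for every arrangement, including parallel, concurrent and nearly cancelling planes.
2. We prove that (2) is minimax optimal in all parameters (Theorem 2). The coefficient of $\log(1/\eta)$ is also optimal near every arrangement in general position (Theorem 3).
3. We prove that sampling near intersections is necessary. Avoiding them costs $dH_{\rm localize}\log(1/\eta)$, a loss of order $\min(m,d)$ for equal jumps (Theorem 3).

**Active change detection.** Our division into detection, localization and verification, inside a doubling schedule, follows Graf and Thuot. In several dimensions, adaptive sampling has been studied for nonparametric boundaries (Hall and Molchanov, 2003; Castro et al., 2005) and for axis-aligned partitions (Black et al., 2026).

**Sums of ridge functions.** With passive Gaussian inputs, mixtures of linear classifiers are superpolynomially hard for statistical query algorithms (Diakonikolas et al., 2023). With queries, Gandikota et al. (2020) recover $m$ classifiers of sparsity $k$ under a support condition. Their estimation stage uses $\tilde O(m^3k/\eta)$ queries. Chen et al. (2021) learn ReLU networks from queries. Liu (2025) recovers sums of Lipschitz ridge functions with separated directions by a search in Fourier space, using a number of queries polynomial in all parameters, including $1/\eta$. We know of no earlier bound for (1) in which $m$ and $d$ add.

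**Borrowed tools.** Our detection step uses oscillating ridge tests (Candès, 1999), a pruned list of directions in the spirit of Goldreich and Levin (1989) and Liu, and fine-to-coarse selection (Baranowski et al., 2019). Estimating many quantities from each observation goes back to weighing designs (Hotelling, 1944). We also use restricted isometries (Baraniuk et al., 2008), barycentric spanners (Awerbuch and Kleinberg, 2004) and Richardson extrapolation.

**Outline.** Section 2 defines the problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses them. The appendices contain the proofs.

## 2 Problem formulation and notation

An *environment* is a function (1) with $m$ distinct planes, $\|a_i\|=1$, $|b_i|\le1$, $\Delta_i\ne0$ and $|f|\le1$. The learner knows only $m$ and $d$. At round $t$, it chooses $x_t\in\mathbb R^d$ and observes $f(x_t)+\varepsilon_t$. The noise is drawn afresh from a centered 1-subGaussian law, which may depend on $x_t$. The total number of queries is $\mathcal T$.

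Represent plane $i$ by $w_i=(-b_i,a_i)\in\mathbb R^{d+1}$, and let $w_0=(1,0,\dots,0)$. Let $\rho(u,v)$ be the sine of the angle between $u$ and $v$, which is a metric on lines. The spacing is
$$s_i=\min\{\rho(w_i,w_l):0\le l\le m,\ l\ne i\}.$$
Including $w_0$ is harmless, since $\rho(w_i,w_0)\ge1/\sqrt2$. For parallel planes, $\rho$ lies between half their Euclidean distance and that distance.

**Definition 1.** Let $\delta,\eta\in(0,1/4]$. An algorithm is *$(\delta,\eta)$-correct* if the following holds in every environment. With probability at least $1-\delta$, it stops and returns $\hat w_1,\dots,\hat w_m$ such that, after relabeling, $\rho(\hat w_i,w_i)\le\eta$ for all $i$.

For $z=(z_0,z')\in\mathbb R^{d+1}$, put $F(z)=\operatorname{sign}(z_0)f(z'/z_0)$. One query to $f$ gives one query to $F$. Off the hyperplanes $w_i^\perp$,
$$F(z)=\sum_{i=0}^m c_i\operatorname{sign}\langle w_i,z\rangle,\qquad |F|\le1. \tag{3}$$
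We orient $w_i$ so that $c_i=|\Delta_i|/2\in(0,1]$ for $i\ge1$. Also $|c_0|\le1$, because $f(tx)+f(-tx)\to2c_0$ as $t\to\infty$ for almost every $x$. All our queries avoid the hyperplanes almost surely.

Throughout, $c$ and $C$ are positive numerical constants, and
$$H=H_{\rm detect}+\big(H_{\rm localize}+d\Delta_{\min}^{-2}\big)\log(1/\eta).$$

## 3 Algorithmic method and guarantees

The algorithm runs in stages $T=T_0,2T_0,4T_0,\dots$, where $T_0$ is a large numerical constant. Put $L=\log T$. A stage is *admissible* if $T\ge8H$. In that case $m+1$, $2d$, $\log(1/\eta)$ and all $1/(s_ic_i^2)$ are at most $T$.

The notation $\tilde O$ hides a factor $CL^C$. A quantity is *negligible* if its absolute value is at most $\exp(-cL^2)$. Sums of $T^{O(1)}$ negligible quantities are negligible.

### 3.1 Detection of change planes

Let $k=\lceil8L/\log L\rceil$, $J=\lceil\log_2d\rceil$ and $D=2^Jk$. Draw a standard Gaussian $(d+1)\times D$ matrix $G$, and let $G_j$ consist of its first $j$ columns.

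Let $\mathcal G$ be the event that all columns have norm at most $T$ and that, for every $j\in\{k,2k,4k,\dots,D\}$,
$$L^{-1}\sqrt j\,\|w\|\le\|G_j^\top w\|\le L\sqrt j\,\|w\|. \tag{4}$$
Here $w$ ranges over the spans of at most $j/k+1$ of $w_0,\dots,w_m$, and over all of $\mathbb R^{d+1}$ when $j=D$.

Lemmas 1–4 assume an admissible stage and the event $\mathcal G$. Their conclusions hold except with negligible probability, and their procedures take $T^{O(1)}$ arithmetic operations. The precision parameter $\kappa$ lies in $[\exp(-2T),T^{-12}]$.

Rescale each $w_i$ so that $v_i=G_k^\top w_i$ is a unit vector, and put $\sigma_i=\min_{l\ne i}\rho(v_i,v_l)$. We first query only $\Phi(z)=F(G_kz)$, a function on $\mathbb R^k$ with normals $v_0,\dots,v_m$.

**Lemma 1 (detection).** With $\tilde O(T)$ samples, one finds $m$ pairs $(u_i,h_i)$ such that, after relabeling, $\rho(u_i,v_i)\le h_i\le\sigma_i/8$ for $i=1,\dots,m$.

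**Lemma 2 (refinement).** From such a pair, $\tilde O(c_i^{-2}\log(1/\kappa))$ samples give a vector within distance $\kappa$ of $v_i$ and a power of two $\gamma_i\in[c_i/3,2c_i]$.

The dimension $k$ is large enough to preserve all spacings up to a factor $L^2$. It is also small enough for a net of relative mesh $1/L$ to have polynomial size.

### 3.2 Localization of many planes at once

It remains to lift the normals from dimension $k$ to dimension $D$. Fix $j\in\{k,2k,\dots,D/2\}$ and put $r=j/k\le d$. Suppose we know vectors $\hat v_i\in\mathbb R^j$ with
$$\|\hat v_i-G_j^\top w_i\|\le\kappa\qquad(0\le i\le m). \tag{5}$$
The vector for $i=0$ is known exactly. For a further column $g$ of $G$, we want the $m$ numbers $t_i=\langle g,w_i\rangle$. They are the offsets in
$$\Theta(z)=F(G_jz+g)=\sum_ic_i\operatorname{sign}\big(\langle G_j^\top w_i,z\rangle+t_i\big).$$

**Lemma 3 (simultaneous bisection).** Assume (5), and let $T^{40}\kappa\le\tau\le T$. Let $B$ be a set of at most $r$ planes with the same value $\gamma_l=\gamma$. Suppose that, for each $l\in B$:

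- we know $\hat t_l$ with $|\hat t_l-t_l|\le\tau$;
- $\hat v_l$ is at distance at least $\tau/(2T^4)$ from the span of the other vectors $\hat v_{l'}$, $l'\in B$.

Then $\tilde O(\gamma^{-2})$ samples **in total** reduce all $|B|$ errors to at most $3\tau/4$.

**Procedure.** We query near the intersection of the planes in $B$ and move across each of them independently. The difficulty is that many planes outside $B$ may pass through this intersection and bias the estimates. We therefore place the query near each plane of $B$ only with probability $p$. The bias is then a polynomial in $p$ with controlled coefficients, and it nearly vanishes at $p=0$. Extrapolation from polylogarithmically many positive values of $p$ removes it.

**Lemma 4 (lifting).** From (5), with $\kappa\le T^{-43}$, one obtains estimates of all $G_{2j}^\top w_i$ with error at most $T^{43}\kappa$. This takes $\tilde O\big((H_{\rm localize}+j\Delta_{\min}^{-2})\log(1/\kappa)\big)$ samples.

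The proof rests on a dichotomy. Either the remaining normals contain $r$ vectors that qualify for Lemma 3, or they nearly lie in the span of fewer than $r$ of them. In the second case, the offsets of the other planes can be predicted without sampling.

### 3.3 Main algorithm and guarantees

**Algorithm 1: `LocalizeChangePlanes`.** For $T=T_0,2T_0,\dots$, draw a fresh $G$ and run four steps.

- **(i) Detection.** Apply Lemma 1.
- **(ii) Refinement.** Apply Lemma 2 to each pair, with $\kappa=\eta T^{-12-43J}$.
- **(iii) Lifting.** Apply Lemma 4 $J$ times. Solve $G^\top\hat w_i=\hat v_i$ by least squares.
- **(iv) Verification.** Run the test of Appendix A.6. If it accepts, return $\hat w_1,\dots,\hat w_m$.

Put $\mathcal B(T)=TL^{C_1}$ for a suitable constant $C_1$. A stage is abandoned if steps (i)–(iii) exceed $\mathcal B(T)$ samples or $T^{C_1}$ operations, or fail to produce $m$ candidates. It is also abandoned if step (iv) would exceed $\mathcal B(T)$ samples.

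**Theorem 1.** For every environment and all $\delta,\eta\le1/4$, the following hold.

1. *(Correctness)* Algorithm 1 is $(\delta,\eta)$-correct.
2. *(Expectation bound)* $\ \mathbb E[\mathcal T]\le C\,H\log^C(2+H)+C\,H_{\rm localize}\log(1/\delta)$.
3. *(Running time)* The expected number of arithmetic operations is polynomial in $H$ and $\log(1/\delta)$.

**Intuition.** In dimension $j$, about $j$ planes can share each observation. One new coordinate of all the planes therefore costs about $H_{\rm localize}/j+\Delta_{\min}^{-2}$ samples per bit. Summing over $j\le d$ gives $H_{\rm localize}\log d+d\Delta_{\min}^{-2}$.

**Remark 1.** Suppose each query is answered by one of $m$ linear classifiers, chosen uniformly at random. The mean response is an environment with $\Delta_i=2/m$. At spacing $s$ and constant confidence, Theorem 1 recovers all classifiers from $m^2/s+(m^3+dm^2)\log(1/\eta)$ queries, up to polylogarithmic factors.

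## 4 Lower bounds

In this section the noise is standard Gaussian. Fix $1/2\ge\bar\Delta_1\ge\dots\ge\bar\Delta_m>0$, put $\bar H=\sum_i\bar\Delta_i^{-2}$, and let $A\ge100\bar H$. Let $\mathcal F$ be the class of environments with $|\Delta_i|\ge\bar\Delta_i$ for all $i$ and $H_{\rm detect}\le A$.

**Theorem 2.** Let $m\ge2$ and $\eta\le A^{-2}$. Every $(\delta,\eta)$-correct algorithm satisfies
$$\sup_{f\in\mathcal F}\mathbb E_f[\mathcal T]\ge c\Big[A+\Big(\bar H+\frac d{\bar\Delta_m^2}\Big)\log\frac1\eta+\bar H\log\frac1\delta\Big].$$

Call $f$ *generic* if all $|b_i|<1$ and any $d+1$ or fewer of $w_0,\dots,w_m$ are linearly independent. Let $\mathcal F_\varrho(f)$ contain the environments obtained by moving each plane of $f$ by at most $\varrho$ in the metric $\rho$, with $\mu$ and the jumps unchanged.

**Theorem 3.** Let $f$ be generic. Let $\varrho$ be small enough depending on $f$, and let $\eta\le\varrho^2/100$. Every algorithm that is $(\delta,\eta)$-correct on $\mathcal F_\varrho(f)$ satisfies
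$$\sup_{f'\in\mathcal F_\varrho(f)}\mathbb E_{f'}[\mathcal T]\ge\tfrac18\big(H_{\rm localize}+d\Delta_{\min}^{-2}\big)\log(1/\eta).$$
Suppose moreover that the queries are confined to a compact set in which no two planes of $f$ meet, and that $\varrho$ is small enough depending also on this set. Then the supremum is at least $\frac d4H_{\rm localize}\log(1/\eta)$.

*Sketch of proof.* Plane $i$ needs order $d\Delta_i^{-2}\log(1/\eta)$ queries near it. A query can be near at most $d$ generic planes. Under the additional restriction, it can be near only one.

## 5 Discussion

**Comparison with Graf and Thuot (2026).** Their two complexities keep their meaning in every dimension. Up to logarithmic factors, the only new cost is that of locating the weakest plane on its own.

**Optimality.** Theorems 1 and 2 match up to a power of $\log H$. This factor does not depend on $\delta$, and it depends on $\eta$ only through $\log\log(1/\eta)$.

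**Limitations.** We assume that $m$ is known, whereas Graf and Thuot need only a lower bound on it. We also bound $f$ and not just its jumps. A known bound $|f|\le R$, with $R\ge1$, multiplies the complexities by $R^2$.

Queries may be made anywhere in $\mathbb R^d$. By Theorem 3, access to intersections cannot be dispensed with. If all planes pass through the origin, queries in the unit ball suffice.

The algorithm uses high-precision queries and very large constants, and we have not tested it numerically. Curved boundaries, and jumps that vary along a plane, are not covered.

## A Proofs of upper bounds

### A.1 Preliminaries

In steps (i)–(iii), expectations are estimated by the median of $\lceil L^2\rceil$ block means. If the variance is at most $V$, blocks of size $\lceil4V/a^2\rceil$ give accuracy $a$ except with probability $\exp(-L^2/8)$. A stage makes $T^{O(1)}$ estimates, so we assume that all are accurate.

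**Lemma 5.** In an admissible stage, $\mathbb P(\mathcal G)\ge1-1/T$. On $\mathcal G$, for every $j$ in (4) and all $i\ne l$,
$$\|w_i\|\ge\frac1T,\qquad1\le\|G_j^\top w_i\|\le\frac T2,\qquad\rho(G_j^\top w_i,G_j^\top w_l)\ge\frac{\rho(w_i,w_l)}{L^2}\ge\frac1{TL^2}. \tag{6}$$
In particular, $\sigma_ic_i^2\ge1/(TL^2)$ for $i\ge1$.

*Proof.* On a fixed subspace of dimension $n\le2j/k$, the map $G_j^\top$ is a Gaussian $j\times n$ matrix. Its norm exceeds $L\sqrt j$ with probability at most $\exp(-(L-2)^2j/2)$. A fixed unit vector has an image shorter than $2\sqrt j/L$ with probability at most $(2\sqrt e/L)^j$.

Take an $L^{-2}$-net of the unit sphere, of size at most $(3L^2)^n$. A union bound shows that (4) fails on this subspace with probability at most $L^{-j/2}\le T^{-4j/k}$. There are at most $2T^{2j/k}$ subspaces for each $j$, and a column has norm above $T$ with negligible probability. Summing proves the first claim.

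For (6), use (4), the normalization $\|G_k^\top w_i\|=1$, and $\rho(u,v)=\min_\alpha\|u-\alpha v\|/\|u\|$. ∎

Let $\varphi$ be the standard normal density, let $\zeta\sim\mathcal N(0,1)$, and put $q(y)=e^{-y^2/2}\cos(Ly)$. Suppose we can query
$$\Psi(\xi)=\sum_{l=0}^mc_l\operatorname{sign}(\langle n_l,\xi\rangle-\beta_l),\qquad\|n_l\|=1,\quad|\Psi|\le1.$$
For a unit vector $u$, $|b|\le1$, $0<h\le1/2$ and $\xi\sim\mathcal N(0,I_k)$, define
$$S(u,b,h)=\mathbb E\big[\Psi(\xi)\psi(\langle u,\xi\rangle)\big],\qquad\psi(y)=-\frac{q'((y-b)/h)}{2h\,\varphi(y)}.$$
Integrating first along $u$ gives $S=\sum_lS_l$. Here $S_l=0$ if $\langle n_l,u\rangle=0$, and otherwise
$$S_l=c_l\operatorname{sign}\langle n_l,u\rangle\ \mathbb E\,q\Big(\frac1h\Big[\frac{\beta_l-\zeta\rho(n_l,u)}{\langle n_l,u\rangle}-b\Big]\Big). \tag{7}$$

**Lemma 6.**

(a) Let $N$ be Gaussian. Then $\mathbb Eq(N)$ is negligible if $\operatorname{Var}N\ge1$, and positive if $\mathbb EN=0$. In particular, $S_l$ is negligible if $\rho(n_l,u)\ge h$.

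(b) If $l\ge1$ and both $\|u-n_l\|$ and $|b-\beta_l/\langle n_l,u\rangle|$ are at most $h/(10L)$, then $S_l\ge0.95c_l$.

(c) We have $|S|\le2L$. For $\gamma\le2L$, one sample of size $\tilde O(1/(h\gamma^2))$ estimates $S$ within $\gamma/4$ at any $T^{O(1)}$ given pairs $(u,b)$.

*Proof.* Write $q(y)=\mathbb E\cos(\Omega y)$ with $\Omega\sim\mathcal N(L,1)$. Then
$$\mathbb Eq(N)=\mathbb E\big[\cos(\Omega\,\mathbb EN)\,e^{-\Omega^2\operatorname{Var}(N)/2}\big],\qquad\mathbb Ee^{-\Omega^2/2}\le e^{-L^2/4}.$$
This gives (a). Part (b) follows from $q(y)\ge1-L^2y^2$.

For (c), the bound $|q'(y)|\le(|y|+L)e^{-y^2/2}$ gives $\int|\psi|\varphi\le2L$. Together with $1/\varphi(b+hy)\le Ce^{y^2/4}$, it gives $\int\psi^2\varphi\le CL^2/h$. Each observation has conditional second moment at most 2, so the median of means applies. ∎

We will need nets of mesh $\theta/(20L)$ for parts of the unit sphere lying in balls of radius $O(\theta)$. A cubic grid gives such a net with $(CL\sqrt k)^k=T^{O(1)}$ points.

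### A.2 Detection: proof of Lemma 1

The scales are the powers of two in $(T^{-2}/2,1/2]$.

**Step 1: candidate directions.** For each scale $\theta$, we build a set $\mathcal N_\theta$ of $T^{O(1)}$ unit vectors such that
$$\text{every }v_i\text{ with }i\ge1\text{ and }\sigma_i<16\theta\text{ is within }\theta/(10L)\text{ of }\mathcal N_\theta. \tag{8}$$
For $\theta=1/2$, take a net of the whole sphere.

Given $\mathcal N_\theta$, consider all powers of two $R\in[T^{-2},8]$ and $\gamma\le2L$ with $\theta\gamma^2\ge1/(TL^3)$. For each pair, draw $\lceil TL^6\theta\gamma^2\rceil$ independent centers $X\sim\mathcal N(0,I_k)$. For each center, put $\Psi(\xi)=\Phi(X+R\xi)$, so that $n_l=v_l$ and $\beta_l=-\langle v_l,X\rangle/R$.

Estimate $S(u,b,\theta)$ within $\gamma/4$ for all $u\in\mathcal N_\theta$ and all $b$ in a grid of $[-1,1]$ of mesh $\theta/(10L)$. *Flag* $u$ if one of its estimates exceeds $\gamma/2$. By Lemma 6(c), all this costs $\tilde O(T)$ samples.

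By Lemma 6(a), a flagged $u$ satisfies $\rho(u,v_l)<\theta$ for some $l$. A maximal set of flagged vectors at mutual $\rho$-distance at least $2\theta$ therefore has at most $m+1$ elements. Let $\mathcal N_{\theta/2}$ be a net of mesh $\theta/(20L)$ for the unit vectors within $\rho$-distance $3\theta$ of this set.

To prove (8) at scale $\theta/2$, fix $i\ge1$ with $\sigma_i<8\theta$, and take $u\in\mathcal N_\theta$ within $\theta/(10L)$ of $v_i$. It suffices to show that $u$ is flagged.

Choose $R$ with $\sigma_i/2<R\theta\le\sigma_i$. The event $E=\{|\langle v_i,X\rangle|\le R/2\}$ has probability at least $cR$. Condition on a value of $\langle v_i,X\rangle$ in $E$, and let $b$ be the grid point nearest to $\beta_i/\langle v_i,u\rangle$. Then $S_i\ge0.95c_i$ by Lemma 6(b).

For $l\ne i$, the offset $\beta_l$ is conditionally Gaussian with standard deviation $\rho(v_i,v_l)/R\ge\theta$. The argument of $q$ in (7) is thus Gaussian with variance at least 1, so $S_l$ has negligible conditional mean. Hence $\mathbb E[S\mid E]\ge c_i/2$.

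We also have $S\le c_i/4+\sum_\gamma2\gamma\mathbf 1\{S\ge\gamma\}$, where the sum runs over the at most $2L$ powers of two in $[c_i/8,2L]$. One of them therefore satisfies $\mathbb P(S\ge\gamma\mid E)\ge c_i/(16L\gamma)$. The algorithm uses this $\gamma$, since $\theta\gamma^2\ge\sigma_ic_i^2/512\ge1/(TL^3)$. The expected number of centers in $E$ with $S\ge\gamma$ is at least
$$TL^6\theta\gamma^2\cdot\frac{cRc_i}{16L\gamma}\ \ge\ c'TL^5\sigma_ic_i^2\ \ge\ c'L^3.$$
The centers are independent, so $u$ is flagged except with negligible probability.

**Step 2: selection.** Now take $\Psi=\Phi$, and start a list with $v_0$. Go through the scales $h$ in increasing order. Put $\gamma_h=(16TL^2h)^{-1/2}$ and estimate $S(u,0,h)$ within $\gamma_h/4$ for all $u\in\mathcal N_h$, at cost $\tilde O(T)$. Examine these $u$ in turn. Add $(u,h)$ to the list if its estimate exceeds $\gamma_h/2$ and $u$ is at $\rho$-distance at least $2h$ from all listed vectors.

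We prove two statements by induction.

- The added pairs $(u,h)$ represent distinct planes $i\ge1$, with $\rho(u,v_i)<h\le\sigma_i/8$.
- After scale $h$, every plane with $\sigma_i<16h$ is represented.

A vector $u$ added at scale $h$ satisfies $\rho(u,v_i)<h$ for some $i$, by Lemma 6(a). If $i=0$, or if $i$ were already represented, then $u$ would be at distance less than $2h$ from a listed vector. So $i$ is new, and the induction hypothesis gives $\sigma_i\ge8h$. At the first scale, this inequality follows from (6).

Conversely, let $8h\le\sigma_i<16h$, so that $c_i\ge\gamma_h$. By Lemma 6, the vector $u$ given by (8) has $S\ge0.9c_i$ and passes the threshold. Some listed vector, possibly $u$ itself, is then within $2h$ of $u$. It represents a plane within $4h<\sigma_i$ of $v_i$, which must be plane $i$. ∎

### A.3 Refinement: proof of Lemma 2

Let $u$ be a unit vector with $\rho(u,v_i)\le h\le\sigma_i/8$. We show how to halve $h$.

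Put $\Lambda=I-(1-h)uu^\top$ and $\Psi(\xi)=\Phi(\Lambda\xi)$, so that $n_l=\Lambda v_l/\|\Lambda v_l\|$. The map $\Lambda$ divides the tangent of the angle with $u$ by $h$. Hence $\rho(u,n_i)\le0.72$. For $l\ne i$ we have $\rho(u,v_l)\ge7h$, and so $\rho(u,n_l)\ge0.98$.

Take a net of mesh $1/(100L)$ of the sphere, and keep its points $n$ with $\rho(u,n)\le3/4$. At these points, all terms of $S(n,0,1/10)$ other than $S_i$ are negligible. The maximum of $S$ thus lies in $[0.9c_i,1.1c_i]$.

For $\gamma=1,1/2,\dots$, estimate all these values within $\gamma/4$. Stop when the estimate at some $n$ exceeds $\gamma$. The final $\gamma$ lies in $[c_i/3,2c_i]$, and the cost is $\tilde O(c_i^{-2})$. By Lemma 6(a), $\rho(n,n_i)<1/10$ and $\langle n,n_i\rangle>0$.

Write $n$ and $n_i$ as multiples of $u+x$ and $u+x_i$, with $x,x_i\perp u$. The two multiples have the same sign. Moreover,
$$\|x-x_i\|\le\|(u+x)\wedge(u+x_i)\|=\rho(n,n_i)\,\|u+x\|\,\|u+x_i\|\le\tfrac1{10}\cdot\tfrac{16}7<\tfrac12.$$
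The vectors $u'=\Lambda^{-1}n/\|\Lambda^{-1}n\|$ and $v_i$ are multiples, of the same sign, of $u+hx$ and $u+hx_i$. Therefore $\rho(u',v_i)\le h/2$ and $\|u'-v_i\|\le h$. Repeating $O(\log(1/\kappa))$ times proves the lemma, with $\gamma_i$ the last stopping value. ∎

### A.4 Simultaneous bisection: proof of Lemma 3

**The design.** Let $(\tilde v_l)_{l\in B}$ be the dual basis of $(\hat v_l)_{l\in B}$ in their span. The hypothesis gives $\tau\|\tilde v_l\|\le2T^4$. Let $P$ be the projector onto the orthogonal complement of this span.

Draw independent variables $A_l\sim\mathrm{Bernoulli}(p)$, $\xi_l,\xi_l'\sim\mathcal N(0,1)$ and $\xi''\sim\mathcal N(0,I_j)$. Query $\Theta$ at
$$Z=\sum_{l\in B}\big(\tau\xi_l+\tau T^6(1-A_l)\xi'_l-\hat t_l\big)\tilde v_l+\tau T^6P\xi''.$$
If $y$ is the response, then $yA_l(1-\xi_l^2)/p$ has second moment at most $4/p$. Its mean is
$$M_l(p)=\mathbb E\big[\Theta(Z)(1-\xi_l^2)\mid A_l=1\big].$$
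The same queries thus estimate $M_l(p)$ for all $l\in B$.

**Replacing the normals by their estimates.** By (4), the map $G_j^\top w\mapsto\langle g,w\rangle$, for $w$ in the span of $(w_l)_{l\in B}$, is well defined and has norm at most $TL$. So there is a vector $z^*$ with $\|z^*\|\le TL$ and $t_l=\langle G_j^\top w_l,z^*\rangle$ for $l\in B$.

It follows that $|\hat t_l-\langle\hat v_l,z^*\rangle|\le2\tau$. Since $\sum_l\langle\hat v_l,z^*\rangle\tilde v_l=(I-P)z^*$, we get $\|\sum_l\hat t_l\tilde v_l\|\le TL+4rT^4$. Hence $\mathbb E[\|Z\|\mid A]\le T^{12}$ for every value of $A=(A_l)$.

For any $i$, write $\hat v_i=\sum_{l\in B}\alpha_l\hat v_l+P\hat v_i$. By (6) and the Cauchy–Schwarz inequality, for every $B'\subseteq B$,
$$\Big\|\sum_{l\in B'}\alpha_l\hat v_l+P\hat v_i\Big\|\le T^2\Big(\sum_{l\in B'}\alpha_l^2+\|P\hat v_i\|^2\Big)^{1/2}. \tag{9}$$
Taking $B'=B$ shows that, given $A$, the variable $\langle\hat v_i,Z\rangle$ is Gaussian with standard deviation at least $\tau/(2T^2)$.

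Let $\hat\Theta(z)=\sum_ic_i\operatorname{sign}(\langle\hat v_i,z\rangle+t_i)$. The $i$-th terms of $\Theta(Z)$ and $\hat\Theta(Z)$ agree unless $|\langle\hat v_i,Z\rangle+t_i|\le\tau T^{-12}$ or $\kappa\|Z\|>\tau T^{-12}$. The Gaussian density bound and Markov's inequality give $\mathbb P(\Theta(Z)\ne\hat\Theta(Z)\mid A)\le3T^{-9}$. Since $|\Theta-\hat\Theta|\le2T$, replacing $\Theta$ by $\hat\Theta$ changes $M_l(p)$ by at most $T^{-3}$, by Cauchy–Schwarz.

**The bias is a polynomial.** Define
$$\chi(x)=\mathbb E[(1-\zeta^2)\operatorname{sign}(\zeta+x)]=2x\varphi(x)=\frac2\pi\int_0^\infty\omega e^{-\omega^2/2}\sin(\omega x)\,d\omega.$$
Fix $l\in B$. The $l$-th term of $\hat\Theta$ contributes $c_l\chi(x_l)$ to $M_l(p)$, where $x_l=(t_l-\hat t_l)/\tau\in[-1,1]$.

Consider a term $i\ne l$, with coefficients $\alpha$ as above. It contributes zero if $\alpha_l=0$. Otherwise, $\langle\hat v_i,Z\rangle+t_i=\alpha_l\tau\xi_l+N$ with $N$ independent of $\xi_l$. The contribution is then $c_i\pi_i(p)$, where
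$$\pi_i(p)=\mathbb E\chi\Big(\frac N{|\alpha_l|\tau}\Big)=\frac2\pi\int_0^\infty\omega e^{-\omega^2(1+a)/2}\sin(\omega x)\prod_{l'\in B\setminus\{l\}}\Big(p+(1-p)e^{-\omega^2T^{12}\alpha_{l'}^2/(2\alpha_l^2)}\Big)d\omega.$$
Here $x=\mathbb EN/(|\alpha_l|\tau)$ and $a=\alpha_l^{-2}\big(\sum_{l'\ne l}\alpha_{l'}^2+T^{12}\|P\hat v_i\|^2\big)$. Neither depends on $p$.

Each factor of the product is a polynomial in $p$ with nonnegative coefficients summing to 1. The same is true of the product. The absolute values of the coefficients of $\pi_i$ therefore sum to at most 1.

At $p=0$, the formula gives $|\pi_i(0)|\le\varsigma^{-2}$, where
$$\varsigma=\frac{T^6}{|\alpha_l|}\Big(\sum_{l'\ne l}\alpha_{l'}^2+\|P\hat v_i\|^2\Big)^{1/2}\ge\frac{T^4}{|\alpha_l|}\|\hat v_i-\alpha_l\hat v_l\|\ge T^4\|\hat v_l\|\,\rho(\hat v_l,\hat v_i)\ge T^2.$$
The first inequality is (9), and the last follows from (5) and (6). Summing over $i\ne l$, we obtain
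$$|M_l(p)-c_l\chi(x_l)-\Pi(p)|\le T^{-3}. \tag{10}$$
Here $\Pi$ is a polynomial with $|\Pi(0)|\le T^{-3}$, whose coefficients have absolute sum at most $T$.

**Extrapolation.** Let $Q=\lceil L^2\rceil$. For $n=1,\dots,Q$, set
$$p_n=\frac{n^2}{2Q^2},\qquad\nu_n=2(-1)^{n+1}\binom{2Q}{Q+n}\Big/\binom{2Q}Q.$$
The central difference of order $2Q$ annihilates all polynomials of degree below $2Q$. Hence $\sum_n\nu_n=1$, and $\sum_n\nu_np_n^\ell=0$ for $1\le\ell<Q$. For $\ell\ge Q$, we have $|\sum_n\nu_np_n^\ell|\le2Q2^{-Q}$, because $|\nu_n|\le2$ and $p_n\le1/2$. By (10) and $c_l\ge T^{-1/2}$,
$$\Big|\sum_n\nu_nM_l(p_n)-c_l\chi(x_l)\Big|\le(2Q+1)T^{-3}+2QT2^{-Q}\le c_l/10.$$

Estimate every $M_l(p_n)$ within $\gamma/(40Q)$. Since $p_n\ge1/(2Q^2)$, this takes $\tilde O(\gamma^{-2})$ samples for the whole batch. It yields $c_l\chi(x_l)$ within $c_l/5$ for every $l\in B$.

For $1/2\le|x|\le1$ we have $|\chi(x)|\ge0.35$. The estimate therefore has the sign of $x_l$ whenever $|x_l|\ge1/2$. Move $\hat t_l$ by $\tau/4$ in the direction of this sign. In all cases, the new error is at most $3\tau/4$. ∎

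### A.5 Lifting: proof of Lemma 4

We treat the $j$ new columns separately. For one column $g$, start from $\hat t_i=0$. By (6), all errors are at most $\tau_0=T$. While $\tau_0>T^{42}\kappa$, the following round halves the common error bound $\tau_0$.

Split the planes into $O(L)$ classes according to $\gamma_i$. Within a class, let $U$ be the set of planes not yet treated in this round. Put $\lambda=\tau_0/T^4$. Give each $B\subseteq U$ with $|B|\le r$ the score $\operatorname{vol}(\hat v_l:l\in B)/\lambda^{|B|}$, where vol is the $|B|$-dimensional volume of the parallelotope.

Start from $B=\emptyset$, which has score 1. Add, delete or exchange one element as long as this at least doubles the score. Scores are at most $(T/\lambda)^r$, so the search ends after $T^{O(1)}$ moves, with $B\ne\emptyset$.

No deletion doubles the score, so each $\hat v_l$, $l\in B$, is at distance at least $\lambda/2$ from the span of the others. Apply Lemma 3 $O(L)$ times, with $\tau_0/T^2<\tau\le\tau_0$. This brings the errors on $B$ down to $\tau_0/T^2$. There are now two cases.

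*Case $|B|=r$.* Remove $B$ from $U$ and repeat until $U$ is empty.

*Case $|B|<r$.* For $i\in U\setminus B$, write $\hat v_i=\sum_{l\in B}\alpha_l\hat v_l+P\hat v_i$. No addition doubles the score, so $\|P\hat v_i\|\le2\lambda$. Exchanging $l$ for $i$ multiplies the volume by at least $|\alpha_l|$, so $|\alpha_l|\le2$.

The vector $w=w_i-\sum_l\alpha_lw_l$ thus satisfies $\|G_j^\top w\|\le2\lambda+(1+2r)\kappa\le3\lambda$. By (4), $|\langle g,w\rangle|\le3TL\lambda$. Set $\hat t_i=\sum_l\alpha_l\hat t_l$. Its error is at most $2r\tau_0/T^2+3TL\lambda\le\tau_0/2$. This finishes the class.

A class of $n$ planes uses at most $n/r+1$ batches. A round therefore costs $\tilde O(H_{\rm localize}/r+\Delta_{\min}^{-2})$ samples. There are $O(\log(1/\kappa))$ rounds for each of the $j=kr$ columns, which gives the stated budget. The final vector error is at most $\kappa+\sqrt j\,T^{42}\kappa\le T^{43}\kappa$. ∎

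### A.6 Verification

Normalize the candidates $\hat w_i$, put $\hat w_0=w_0$, and define
$$\eta'=\min\Big\{\eta,\ \tfrac13\min_{0\le i<l\le m}\rho(\hat w_i,\hat w_l)\Big\},\qquad h_i=\frac{\eta'\gamma_i}{100(m+1)}.$$
Reject if $\eta'=0$. For each $i\ge1$, draw $\lceil100\gamma_i^{-2}\log(T^2/\delta)\rceil$ standard Gaussian vectors $Z$ in $\hat w_i^\perp$. Query $F$ at $Z+h_i\hat w_i$ and at $Z-h_i\hat w_i$, and average the half-differences. Accept if the average exceeds $\gamma_i/4$ for every $i$.

**Lemma 7.** In any stage, an incorrect list is accepted with probability at most $\delta/T^2$. In an admissible stage, suppose that $\rho(\hat w_i,w_i)\le\eta T^{-10}$, $\langle\hat w_i,w_i\rangle>0$ and $\gamma_i\in[c_i/3,2c_i]$ for all $i\ge1$. Then the list is accepted with probability at least $1-1/T$.

*Proof.* Fix $i$ and put $\rho_l=\rho(\hat w_i,w_l)$. A half-difference is subGaussian with variance proxy at most 2. Its mean is
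$$\sum_{l=0}^mc_l\operatorname{sign}\langle w_l,\hat w_i\rangle\ \mathbb P\Big(\rho_l|\zeta|\le h_i\sqrt{1-\rho_l^2}\Big).$$
The terms with $\rho_l\ge\eta'$ contribute at most $(m+1)h_i/\eta'=\gamma_i/100$ in absolute value. A deviation of the average by $0.23\gamma_i$ in a given direction has probability at most $\delta/T^2$.

The candidates are at least $3\eta'$ apart. If each were within $\eta'$ of a true plane, these planes would be distinct and the list would be correct. An incorrect list therefore has an index $i$ with $\rho_l\ge\eta'$ for all $l$, including $l=0$. The corresponding mean is at most $\gamma_i/100$, which proves the first claim.

In the second case, $\eta'\ge\eta/T$ and $h_i\ge\eta T^{-3}$. Term $i$ is thus at least $0.99c_i$, and $\rho_l\ge\eta'$ for $l\ne i$. The mean is at least $0.48\gamma_i$, and a union bound over $i$ concludes. ∎

### A.7 Proof of the main theorem

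**A successful stage.** Consider an admissible stage in which $\mathcal G$ and the conclusions of Lemmas 1–4 hold. The initial precision satisfies $\log(1/\kappa)=\log(1/\eta)+O(L^2)$, and $D\le2kd$. Steps (i)–(iii) therefore use $\tilde O(T+H)=\tilde O(T)$ samples and $T^{O(1)}$ operations. Choose $C_1\ge2$ so that these respect the caps.

After $J$ liftings, the errors are at most $\eta T^{-12}$. By (4) with $j=D$, we get $\|\hat w_i-w_i\|\le L\eta T^{-12}$. Since $\|w_i\|\ge1/T$, the second part of Lemma 7 applies. Verification takes at most $C_2H_{\rm localize}(L+\log(1/\delta))$ samples, for a numerical constant $C_2$.

**Bound in expectation.** Let $T_*$ be the first admissible stage with $\mathcal B(T_*)\ge2C_2H_{\rm localize}\log(1/\delta)$. From this stage on, verification also respects its cap. By Lemmas 5 and 7, each stage $T\ge T_*$ fails to stop with probability at most $3/T$, whatever happened earlier.

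For $T_0$ large, $2\mathcal B(T)\le\mathcal B(2T)\le4\mathcal B(T)$. Summing over the stages gives
$$\mathbb E[\mathcal T]\le C\mathcal B(T_*)\le C'H\log^{C_1}(2+H)+C'H_{\rm localize}\log(1/\delta).$$

**Running time.** Stage $2^nT_*$ is reached with probability at most $2^{-n(n-1)/2}$. Stage $T$ takes time polynomial in $T$, $m$ and $d$. The expected time is thus polynomial in $T_*$.

**Correctness.** The algorithm stops almost surely. By Lemma 7, it errs with probability at most $\sum_T\delta/T^2\le\delta$. ∎

## B Proofs of lower bounds

The next lemma adapts the shifting argument of Graf and Thuot to regions that may overlap.

**Lemma 8.** Let $\mathcal P_i$ be a set of $K_i+1$ halfspaces, for $i=1,\dots,m$, such that all the boundary planes are more than $2\eta$ apart. Suppose that every choice of one halfspace from each $\mathcal P_i$, with fixed $\mu$ and fixed jumps $\Delta_i$, is an environment. Let $\mathcal R_i$ be the set of points on which the halfspaces of $\mathcal P_i$ do not all agree. Suppose that each allowed query lies in at most $M$ of the sets $\mathcal R_i$.

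Then any algorithm that is $(\delta,\eta)$-correct on these environments satisfies, on one of them,
$$\mathbb E[\mathcal T]\ge\frac1{2M}\sum_{i:K_i\ge1}\frac{\log(K_i/\delta)}{\Delta_i^2}.$$

*Proof.* We may assume that all expected budgets are finite. Fix $i$ with $K_i\ge1$, and fix the other planes. For $a\in\mathcal P_i$, let $\mathbb P_a$ be the law of the run, and let $E_a$ be the event that the output is correct for $a$. These events are disjoint. Thus $\mathbb P_a(E_a)\ge1-\delta$, while $\sum_{a\ne a'}\mathbb P_{a'}(E_a)\le\delta$ for each $a'$.

Let $N_i$ count the queries in $\mathcal R_i$. The chain rule, data processing and convexity give
$$\frac1{K_i}\sum_{a\ne a'}\frac{\Delta_i^2}2\mathbb E_a[N_i]\ge\frac1{K_i}\sum_{a\ne a'}\mathrm{KL}(\mathbb P_a,\mathbb P_{a'})\ge\mathrm{kl}\Big(1-\delta,\frac\delta{K_i}\Big)\ge\frac14\log\frac{K_i}\delta.$$
The last step uses $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ and $\delta\le1/4$. Average over $a'$ and over the other planes, and then use $\sum_iN_i\le M\mathcal T$. ∎

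We also need a packing. Let $w$ be a unit vector, $\varrho\le1/10$ and $\eta\le\varrho^2/100$. A maximal $3\eta$-separated subset of $\{w+x:x\perp w,\ \|x\|\le\varrho\}$ has at least $(\varrho/(3\eta))^d\ge\eta^{-d/2}+1$ elements. Their mutual $\rho$-distances exceed $2\eta$. Call this the *$\varrho$-packing* at $w$.

### B.1 Proof of Theorem 2

We prove three bounds. Their maximum is at least their average.

**Localization and confidence.** Cut $[-1,-1/2]$ into consecutive intervals of lengths $\ell_i=1/(2\bar H\bar\Delta_i^2)\ge200/A$. Let plane $i$ be $\{x_1=b_i\}$, with $b_i$ in the middle third of the $i$-th interval. Give it the jump $(-1)^{i+1}\bar\Delta_i$, and take $\mu=0$. Then $0\le f\le1/2$ and $s_i\ge\ell_i/6$, so $H_{\rm detect}\le12\bar H$ and $f\in\mathcal F$.

Let each $b_i$ range over a grid of mesh $5\eta$. Since $\eta\le A^{-2}$, we have $K_i\ge\eta^{-1/2}$. Lemma 8 with $M=1$ gives the bound $c\bar H\log(1/(\eta\delta))$.

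**Dimension.** Fix the first $m-1$ of these planes. Let the last one, with jump $\bar\Delta_m$, range over the $1/10$-packing at the plane $\{x_1=1/2\}$. It still meets the unit ball, and its spacing is at least $0.7$. All these environments belong to $\mathcal F$, and Lemma 8 gives the bound $cd\bar\Delta_m^{-2}\log(1/\eta)$.

**Detection.** Let $f_0$ have only the first $m-2$ planes. Put $\ell=8/A$ and $K=\lfloor A/16\rfloor$. For $0\le a<K$, define
$$f_a=f_0+\tfrac12\mathbf 1\{2a\ell\le x_1<(2a+1)\ell\}.$$
Each $f_a$ belongs to $\mathcal F$, and an output is correct for at most one $a$.

Run the algorithm on $f_0$ and on every $f_a$ with the same randomness, for at most $n=\lfloor K/8\rfloor$ rounds. The run on $f_0$ enters at most $n$ of the $K$ slabs. For every other $a$, the run on $f_a$ is identical to it. The algorithm therefore stops correctly within $n$ rounds for at most $n+1\le K/4$ values of $a$. By correctness, the average of $\mathbb P_a(\mathcal T>n)$ is at least $1/2$. Some $a$ thus has $\mathbb E_a[\mathcal T]\ge K/16\ge cA$. ∎

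### B.2 Proof of Theorem 3

Normalize the $w_i$, and let $\mathcal P_i$ be the $\varrho$-packing at $w_i$. For small $\varrho$, these planes meet the unit ball and different packings are more than $2\eta$ apart. Write $z=(1,x)/\|(1,x)\|$. If $x\in\mathcal R_i$, then $|\langle w_i,z\rangle|\le\varrho$.

By genericity, for small $\varrho$ the set $I=\{0\le i\le m:|\langle w_i,z\rangle|\le\sqrt\varrho\}$ has at most $d$ elements, for every $z$. In particular, each $x$ lies in at most $d$ of the $\mathcal R_i$.

We check that the perturbed functions stay in $[-1,1]$. The vectors $(w_i)_{i\in I}$ are independent. We can therefore move $z$ by $O(\varrho)$, with a constant depending on $f$, so as to prescribe the signs of $\langle w_i,z\rangle$ for all $i$ with $x\in\mathcal R_i$, while keeping the other products in $I$ fixed. Signs outside $I$ do not change. Every value of a perturbed function is thus a value of $f$.

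Lemma 8 with $M=d$ gives the bound $\frac14H_{\rm localize}\log(1/\eta)$. Moving only the plane with the smallest jump gives $\frac d4\Delta_{\min}^{-2}\log(1/\eta)$. Their average is the first claim.

On a compact set in which no two planes of $f$ meet, the sets $\mathcal R_i$ are disjoint for small $\varrho$. Lemma 8 with $M=1$ gives the second claim. ∎
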